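# Outcome Weighted Learning Without Stagewise Noise Conditions: Conditionally Optimal Polynomial-Time Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence rates of Zhao, Zeng, Laber and Kosorok (2015) for learning a dynamic treatment regime require a geometric noise condition at every stage, on all histories that a trial can produce. We weaken this requirement and improve the rate. The setting is a randomized trial with a fixed number of stages, binary treatments, bounded rewards and known assignment probabilities bounded away from zero. We assume only that piecewise constant regimes approximate the optimal value, with exponent $q$, from certain entry stages. These stages cut the trial into blocks of maximal length $B$. An adaptive polynomial-time estimator then has regret of order $n^{-q/(2q+\max\{1,B/2\})}$, with a logarithmic factor when $B\ge3$. The original assumption implies ours with $B=1$, and the resulting rate, which is faster than the original one, persists for $B=2$. When the approximating rules use the current covariates, the minimax exponent is $q/(2q+1)$ for every $B$, but under the noisy XOR conjecture no polynomial-time estimator improves on our exponent. For rules that use the whole history, these lower bounds match in the worst case over covariate dimensions. Stage-specific exponents are also covered.

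## 1 Introduction

A patient with a chronic illness is treated many times, and each choice alters the circumstances of the next. A dynamic treatment regime (DTR) specifies all of these choices as functions of the accumulating record (Murphy, 2003). A sequentially randomized trial is used to learn such a regime. By design it produces many records that good care would never produce, such as those following a poor first treatment. The best response to those records may be very complicated even when a simple optimal regime exists. We ask how much this complexity costs an estimator that must be computed in polynomial time.

Zhao et al. (2015) extended outcome weighted learning (Zhao et al., 2012) to several stages through a backward method, BOWL, and a simultaneous method, SOWL. Their Theorems 3.4 and 3.5 impose the geometric noise condition of Steinwart and Scovel (2007) at each stage, under the trial distribution. With a common noise exponent $q$, the stated rate for the regret is

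$$
n^{-2q/\{(4+\nu)q+2+(2-\nu)(1+\delta)\}},\qquad 0<\nu\le2,\quad\delta>0. \tag{1.1}
$$

This is slower than $n^{-q/(2q+1)}$. For single-stage classification, Steinwart and Scovel (2007) had already obtained the latter exponent up to an arbitrarily small loss. Wang (2026) gives a recent account of single-stage outcome weighted learning.

Later work exposes a conflict between assumptions and computation. Sakaguchi (2021, 2024) shows that backward induction is justified when each later class of rules contains a rule that is best at almost every history. Simultaneous maximization needs no such assumption but is a combinatorial problem. The concave SOWL objective does not resolve the conflict, because it is not Fisher consistent (Laha et al., 2024, Theorem 2). The consistent surrogates of Laha et al. (2024, 2025) are nonconcave, and their regret bounds require the optimization error to be small.

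In this paper we propose lifted outcome weighted learning (LOWL). It works backward over blocks of stages and fits all rules in a block by one semidefinite program. Our results are the following.

1. LOWL has a finite sample risk bound that needs no noise or specification condition (Theorem 3.2).
2. For every fixed number of stages, it attains the rate $n^{-q/(2q+1)}$ under an approximation condition imposed only at every other stage. Compared with (1.1), the rate is faster, the assumption is weaker, and $q$ need not be known (Theorem 3.3).
3. It has an explicit rate when the condition is imposed less often, even at the first stage alone (Theorem 3.3).
4. Under the noisy XOR conjecture, its exponent is the best that a polynomial-time estimator can guarantee in terms of the noise exponents and blocks. With a common $q$, a gap between computable and minimax rates first appears at blocks of three stages (Theorem 3.5).

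The case of one-stage blocks is a routine combination of known arguments. The new content concerns longer blocks.

The proofs use ideas from several fields. We parametrize regimes by the sequence form of game theory (von Stengel, 1996). Our convex relaxation combines the max-norm (Srebro and Shraibman, 2005) with a sum-of-squares constraint like that of Barak and Moitra (2016). Its analysis adapts the heavy–light decomposition of Abascal et al. (2021) and the degree reweighting of Hsieh et al. (2023). We prove the required bound in full, since we need arbitrary designs, unequal dimensions and $n^{-1/2}$ dependence together. The reduction follows the resampling argument of Daniely et al. (2013), who found a similar threshold between two and three for sparse halfspaces. It also uses a change of measure in the spirit of Brennan et al. (2018).

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

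## 2 General Methodology

### 2.1 Regimes and their values

We observe $n\ge T+2$ independent copies of $(X_1,A_1,R_1,\dots,X_T,A_T,R_T)$, where $T$ is fixed. At stage $t$, the covariates are $X_t$, the treatment is $A_t\in\{-1,1\}$ and the reward is $R_t\ge0$. Rewards are scaled so that $\sum_tR_t\le1$. The history is $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$, and past rewards may be included among the covariates. Given everything observed earlier, $A_t=a$ with known probability $\pi_t(a,H_t)\ge c_0>0$. Write $\pi_t=\pi_t(A_t,H_t)$ and $Y_s=\sum_{t\ge s}R_t$.

A regime $d$ assigns treatment $a$ at history $h$ with probability $d_t(a\mid h)$. We identify a deterministic rule with the treatment it selects. Define

$$
U_s^d(H_s)=E\Big[Y_s\prod_{t=s}^T\frac{d_t(A_t\mid H_t)}{\pi_t}\,\Big|\,H_s\Big],\qquad V_s(d)=E\,U_s^d(H_s),
$$

with $U_{T+1}^d=0$. Thus $V_s(d)$ is the expected remaining reward of a subject who follows the trial before stage $s$ and follows $d$ from then on.

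Dynamic programming gives a regime $d^*$ with $U_s^{d^*}\ge U_s^d$ almost surely, for all $s$ and $d$. Put $V_s^*=V_s(d^*)$ and drop the subscript when $s=1$. The regret of $d$ is $V^*-V(d)$.

Let $Z_t\in[0,1]^{p_t}$ be a tailoring vector, a given and efficiently computable function of $H_t$. Zhao et al. (2015) use the whole history, a case we write as $Z_t=H_t$ after rescaling each coordinate.

For $m=(m_1,\dots,m_T)\in\mathbb N^T$, divide each axis of $[0,1]^{p_t}$ into $m_t$ equal intervals, closed on the left, with the last one containing 1. Let $G_t$ be the label of the resulting cube that contains $Z_t$. The class $\mathcal D(m)$ of *grid regimes* consists of the deterministic regimes whose $t$th rule depends only on $G_t$. Its approximation error from stage $s$ is

$$
\alpha_s(m)=V_s^*-\max_{d\in\mathcal D(m)}V_s(d).
$$

### 2.2 A linear view of a block of stages

Choose a set $\mathcal S\subseteq\{1,\dots,T\}$ of *entry stages* with $1\in\mathcal S$. Each $s\in\mathcal S$ begins a *block* $I=\{s,\dots,s'-1\}$, where $s'$ is the next entry stage, or $T+1$ if there is none.

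For treatments $a=(a_t)_{t\in I}$ and labels $g=(g_t)_{t\in I}$, consider arrays $\mu(a\mid g)$ satisfying

$$
\begin{gathered}
\mu\ge0,\qquad \sum_a\mu(a\mid g)=1,\\
\mu^t:=\sum_{a_{t+1},\dots,a_{s'-1}}\mu(a\mid g)\ \text{ does not depend on }g_{t+1},\dots,g_{s'-1}\quad(t\in I).
\end{gathered}\tag{2.1}
$$

Set $\mu^{s-1}=1$. The ratio $\mu^t/\mu^{t-1}$, read as $1/2$ when the denominator vanishes, is a distribution for $a_t$ that depends only on information in $H_t$. These ratios therefore define treatment rules, and their product is $\mu$. Once the rules after the block are fixed, $V_s$ is linear in $\mu$.

The polytope (2.1) has too many parameters for accurate estimation. We restrict it by a convex constraint that every grid regime satisfies.

### 2.3 A convex constraint

Divide the stages of $I$ into three groups, which may be empty. Write $g=(i,j,k)$, where each index collects the labels of one group. The index of an empty group takes a single value.

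Let $\mathcal K$ be the set of arrays $F=(F_{ijk})$ for which there are vectors $\mathbf x_i,\mathbf y_j,\mathbf z_k,\mathbf u_{ij},\mathbf v_{ik},\mathbf w_{jk}$ in the unit ball of a real Hilbert space such that, for all indices,

$$
\begin{gathered}
F_{ijk}=\langle\mathbf u_{ij},\mathbf z_k\rangle=\langle\mathbf v_{ik},\mathbf y_j\rangle=\langle\mathbf w_{jk},\mathbf x_i\rangle,\\
\langle\mathbf u_{ij},\mathbf u_{i'j'}\rangle=\langle\mathbf u_{ij'},\mathbf u_{i'j}\rangle.
\end{gathered}\tag{2.2}
$$

These are linear constraints on a Gram matrix. Let $\mathcal M_I$ be the set of arrays that satisfy (2.1) and have $\mu(a\mid\cdot)\in\mathcal K$ for every $a$.

A grid regime gives $\mu(a\mid g)=\prod_{t\in I}\mathbf 1\{d_t(g_t)=a_t\}$. For fixed $a$, this factors as $x_iy_jz_k$ with factors in $\{0,1\}$. These scalars and their pairwise products satisfy (2.2). Hence $\mathcal M_I$ contains the array of every grid regime.

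### 2.4 Lifted outcome weighted learning (LOWL)

Take $T+1$ disjoint folds of $\lfloor n/(T+1)\rfloor$ subjects, and let $\mathbb P_s$ denote the average over fold $s$. A *configuration* is a choice of $\mathcal S$, of $m\in\{1,\dots,n\}^T$, and of the groups in each block.

**Step 1.** For each configuration, visit the blocks from last to first. In block $I=\{s,\dots,s'-1\}$, find an element of $\mathcal M_I$ that maximizes, to within $1/n$,

$$
\mathbb P_s\big[W\mu(A_I\mid G_I)\big],\qquad W=\frac{Y_s\prod_{t\ge s'}\tilde d_t(A_t\mid H_t)}{\prod_{t\ge s}\pi_t}. \tag{2.3}
$$

Here $A_I=(A_t)_{t\in I}$ and $G_I=(G_t)_{t\in I}$. Let $(\tilde d_t)_{t\in I}$ be the rules defined by this element.

**Step 2.** For each resulting $\tilde d$ and each $b\in\{1,\dots,n\}^T$, form the deterministic regime that selects treatment $1$ at stage $t$ exactly when $b_t\le n\tilde d_t(1\mid H_t)$.

**Step 3.** Among all these regimes, return one, $\hat d$, with the largest inverse probability weighted value on fold $T+1$.

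For a one-stage block, (2.3) is a weighted vote within each cube, as in BOWL with piecewise constant decision functions. For $\mathcal S=\{1\}$, it is a single convex program for all stages. The fitted rules may depend on earlier labels and treatments in their block, so they need not form a grid regime.

## 3 Theoretical Results

We first state the assumption and relate it to geometric noise. We then give upper and lower bounds.

### 3.1 Relationship between noise conditions

Fix exponents $q_1,\dots,q_T>0$, and put $m_t(\epsilon)=\lceil\epsilon^{-1/(p_tq_t)}\rceil$.

**Condition G($\mathcal S$).** There is a constant $C$ such that $\alpha_s(m(\epsilon))\le C\epsilon$ for all $s\in\mathcal S$ and $0<\epsilon\le1$.

The condition becomes weaker as $\mathcal S$ shrinks. To compare it with geometric noise, let

$$
Q_t(h,a)=E[R_t+U^{d^*}_{t+1}(H_{t+1})\mid H_t=h,A_t=a],\qquad \delta_t=Q_t(H_t,1)-Q_t(H_t,-1).
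$$

Take sets $\mathcal Z_t^\pm$ such that $Z_t\in\mathcal Z_t^\pm$ almost surely on $\{\pm\delta_t>0\}$. On that event let $\Delta_t$ be the distance from $Z_t$ to $\mathcal Z_t^\mp$. The stagewise geometric noise condition is

$$
E\big[|\delta_t|\exp(-\Delta_t^2/u)\big]\le C_0u^{p_tq_t/2}\qquad(u>0,\ t=1,\dots,T). \tag{3.1}
$$

Dividing $\delta_t$ by $Q_t(H_t,1)+Q_t(H_t,-1)$, as is customary in outcome weighted learning, gives a condition that implies (3.1) up to the constant.

There is also a version that measures distances only along an optimal regime. Let $d^\circ$ be a deterministic regime with $V(d^\circ)=V^*$, and let $E^\circ$ denote expectation when it is followed. Take sets such that, under $d^\circ$, $Z_t\in\mathcal Z_t^\pm$ almost surely on $\{A_t=\pm1\}$. Let $\Delta_t^\circ$ be the distance from $Z_t$ to the opposite set. Let $\Omega_t$ be the difference between the best and worst attainable values of $U_t^d(H_t)$, so that $\Omega_T=|\delta_T|$. The condition is

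$$
E^\circ\big[\Omega_t\exp\{-(\Delta_t^\circ)^2/u\}\big]\le C_0u^{p_tq_t/2}\qquad(u>0,\ t=1,\dots,T). \tag{3.2}
$$

**Proposition 3.1.** *Condition (3.1) implies G($\mathcal S$) for every $\mathcal S$. Condition (3.2) implies G($\{1\}$). In both cases $C$ depends only on $C_0,c_0,T$ and the $p_t,q_t$.*

For an example, take $T=2$, balanced randomization, and independent uniform $Z_t=X_t\in[0,1]$. Let $R_1=0$, and let $R_2$ be Bernoulli with mean

$$
\tfrac12+\tfrac14A_1A_2\sigma_1(X_1)\sigma_2(X_2),
$$

where the $\sigma_t$ are $\pm1$-valued step functions. The regime $(\sigma_1,\sigma_2)$ is optimal and satisfies (3.2) with $q_t=1$. Condition (3.1) fails for every exponent, since $X_2$ does not determine the sign of $\delta_2$. Moreover, the law of $(X_2,A_2,R_2)$ does not depend on $\sigma_2$, so a last-stage BOWL fit on $X_2$ learns nothing about it.

The weakening is also strict when $Z_t=H_t$. If $A_1=1$ always yields total reward one, then G($\{1\}$) holds however irregular the best response to $A_1=-1$ may be.

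### 3.2 Risk bound

Fix a configuration and a block $I$. Let $N_1,N_2,N_3$ be the numbers of values that its three group indices take with positive probability, and put

$$
N_I=\max\{N_1,N_2,N_3,(N_1N_2N_3)^{1/2}\}.
$$

Let $L_I=1$ if one of the groups is empty, and $L_I=\log n$ otherwise.

**Theorem 3.2.** *There is a constant $K$, depending only on $T$ and $c_0$, with the following property. For each configuration and each $\tau\ge1$, with probability at least $1-Te^{-\tau}$, the regime from Step 1 satisfies, for all $s\in\mathcal S$,*

$$
V_s^*-V_s(\tilde d)\le K\sum_{I:\,\min I\ge s}\Big\{\alpha_{\min I}(m)+\Big(\frac{L_IN_I+\tau}{n}\Big)^{1/2}\Big\}.
$$

No independence or density assumption is made on the covariates.

### 3.3 Convergence rates

For the blocks $I$ determined by $\mathcal S$, define

$$
\kappa_0=\max_t\frac1{q_t},\qquad \kappa=\max\Big\{\kappa_0,\ \frac12\max_I\sum_{t\in I}\frac1{q_t}\Big\}. \tag{3.3}
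$$

Let $L=1$ if every block has at most two stages, and $L=\log n$ otherwise.

**Theorem 3.3.** *For fixed $T$ and $p_1,\dots,p_T$, LOWL runs in polynomial time. Suppose that G($\mathcal S$) holds. Then for every $\tau\ge1$, with probability at least $1-(T+2)e^{-\tau}$,*

$$
V^*-V(\hat d)\le K\Big\{\Big(\frac Ln\Big)^{1/(2+\kappa)}+\Big(\frac\tau n\Big)^{1/2}\Big\}, \tag{3.4}
$$

*where $K$ depends only on $C,c_0,T$ and the $p_t,q_t$.*

*If $Z_t=H_t$ for all $t$, then (3.4) remains true when each block $I$ is replaced, in the definitions of $\kappa$ and $L$, by*

$$
I^\circ=\{t\in I:\ p_tq_t<p_{t'}q_{t'}\text{ for all }t'\in I\text{ with }t'>t\}.
$$

**Remarks.** The estimator does not use $\mathcal S$, $C$ or the $q_t$. Integrating (3.4) shows that its expected regret is of order $(L/n)^{1/(2+\kappa)}$.

With a common exponent $q$ and longest block length $B$, the exponent is $q/(2q+\max\{1,B/2\})$. Under (3.1) we may take $B=1$, which improves (1.1). The same rate holds with $\mathcal S=\{1,3,5,\dots\}$.

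In a two-stage trial, (3.2) alone gives the rate $n^{-1/(2+\kappa_0)}$. By the last assertion of the theorem, this is also true for any $T$ when $Z_t=H_t$ and $p_tq_t$ is nonincreasing in $t$.

### 3.4 Lower bounds

Suppose now that $X_t\in[0,1]^{r_t}$, with $r_t\ge1$, forms $r_t$ of the $p_t$ coordinates of $Z_t$. Let $\mathcal P$ be the set of laws with $\pi_t\equiv1/2$ that satisfy G($\mathcal S$) with given exponents and a given $C\ge1$. Define $\kappa_0^-$ and $\kappa^-$ as in (3.3), with $1/q_t$ replaced by

$$
\theta_t=\frac{r_t}{p_tq_t}.
$$

If $Z_t=X_t$, then $\kappa_0^-=\kappa_0$ and $\kappa^-=\kappa$. If $Z_t=H_t$, then $p_t=r_1+\dots+r_t+t-1$. In that case $\kappa_0^-$ and $\kappa^-$ come arbitrarily close to $\kappa_0$ and $\kappa$ when the $r_t$ increase sufficiently fast.

A standard argument gives the benchmark without computational restrictions.

**Proposition 3.4.** *There is a constant $K$, independent of $n$, such that*

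$$
K^{-1}n^{-1/(2+\kappa_0^-)}\le\inf_{\check d}\sup_{P\in\mathcal P}E\{V^*-V(\check d)\}\le Kn^{-1/(2+\kappa_0)},
$$

*where the infimum is over all estimators.*

The computational bound uses the noisy XOR problem. We observe $M$ independent, uniformly chosen $w$-tuples of distinct elements of $\{1,\dots,\ell\}$, with signs $y_1,\dots,y_M$. Under the null hypothesis the signs are independent and uniform. Under the alternative, a uniform $x\in\{-1,1\}^\ell$ is drawn, and $\chi_e$ denotes the product of its coordinates over tuple $e$. The $y_e$ are then conditionally independent with means $\vartheta\chi_e$.

**Noisy XOR conjecture.** *For every $w\ge3$ and $0<\beta<w/2$, there is $\vartheta\in(0,1)$ such that, with $M=\lfloor\ell^\beta\rfloor$, no randomized polynomial-time test has both error probabilities tending to zero as $\ell\to\infty$.*

This is an unproved average-case assumption, also known as sparse learning parity with noise. It descends from Feige (2002) and Alekhnovich (2003). See Kothari et al. (2017) and Bangachev et al. (2024) for evidence supporting the threshold $w/2$.

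A *polynomial-time estimator* is any possibly randomized algorithm that outputs, in polynomial time, a regime that can be evaluated in polynomial time. Its rules may use the whole history in any way.

**Theorem 3.5.** *Assume the noisy XOR conjecture. If $a>1/(2+\kappa^-)$, then no polynomial-time estimator $\check d$ satisfies*

$$
\sup_{P\in\mathcal P}E\{V^*-V(\check d)\}=O(n^{-a}).
$$

**Remarks.** For $Z_t=X_t$, the minimax exponent is therefore $1/(2+\kappa_0)$. Under the conjecture, the best polynomial-time exponent is exactly $1/(2+\kappa)$. The two agree if and only if $\sum_{t\in I}1/q_t\le2\kappa_0$ for every block. For instance, with $T=3$, $q_t=1$ and $\mathcal S=\{1\}$, they are $1/3$ and $2/7$. For $Z_t=H_t$, neither exponent can be replaced by a larger one that holds in all dimensions, the second again under the conjecture.

## 4 Discussion

Stagewise noise conditions control approximation error, and they also make the estimation problem computationally easy. Proposition 3.4 shows that the first purpose requires a condition only at stage one. Theorems 3.3 and 3.5 describe the second purpose. With a common exponent, a condition at every other stage is enough. Under the noisy XOR conjecture, any longer gap slows the worst-case polynomial-time rate.

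LOWL is a different estimator from the Gaussian kernel methods of Zhao et al. (2015), and we make no new claim about those methods. Its running time is a polynomial of high degree, and we have not studied it numerically. We treat $T$ as fixed and have not optimized the constants. Two questions remain open: the exact polynomial-time exponent for whole histories of given dimensions, and the faster rates that may be available under an additional margin condition.

## Appendix A. Proofs

The constant $K$ may change from line to line. If $d$ and $d'$ agree at stages $s,\dots,s'-1$, then

$$
V_s(d)-V_s(d')=E\Big[\prod_{t=s}^{s'-1}\frac{d_t(A_t\mid H_t)}{\pi_t}\,\big\{U_{s'}^d(H_{s'})-U_{s'}^{d'}(H_{s'})\big\}\Big]. \tag{A.1}
$$

Indeed, the product of the likelihood ratios from stage $s'$ onward has conditional mean one given the past. The earlier rewards therefore cancel, and conditioning on $H_{s'}$ gives (A.1).

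### Proof of Proposition 3.1

Take $m=m(\epsilon)$ and $u_t=p_t/m_t^2$. Let $d_t=1$ on the cubes that meet $\mathcal Z_t^+$, and $d_t=-1$ elsewhere. Each cube has diameter $u_t^{1/2}$, and

$$
\mathbf 1(\Delta^2\le u_t)\le\exp(1-\Delta^2/u_t),\qquad u_t^{p_tq_t/2}\le p_t^{p_tq_t/2}\epsilon.
$$

Under (3.1), the event $d_t\delta_t<0$ forces $\Delta_t^2\le u_t$ almost surely. Replace the rules of $d^*$ by those of $d$ one at a time, in increasing order of stage. Then (A.1) gives

$$
V_s^*-V_s(d)\le c_0^{-T}\sum_{t\ge s}E\big[|\delta_t|\mathbf 1(d_t\delta_t<0)\big]\le K\epsilon.
$$

Under (3.2), construct $d$ from the sets in that condition. Couple $d$ and $d^\circ$ until their first disagreement. A first disagreement at stage $t$ forces $(\Delta_t^\circ)^2\le u_t$, and its conditional cost is at most $\Omega_t$. Hence

$$
V^*-V(d)\le\sum_tE^\circ\big[\Omega_t\mathbf 1\{(\Delta_t^\circ)^2\le u_t\}\big]\le K\epsilon.\qquad\square
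$$

### Proof of Theorem 3.2

The main step bounds the complexity of $\mathcal K$ on an arbitrary sample.

**Lemma A.1.** *Let $(i_e,j_e,k_e)$, $e=1,\dots,n$, be any triples, with repetitions allowed, from index sets of sizes $N_1,N_2,N_3$. Put $N=\max\{N_1,N_2,N_3,(N_1N_2N_3)^{1/2}\}$. For independent uniform signs $\eta_e$,*

$$
E\sup_{F\in\mathcal K}\Big|\sum_e\eta_eF_{i_ej_ek_e}\Big|\le K\{nN\log(2n)\}^{1/2},
$$

*where $K$ is absolute. The logarithm may be omitted if one of $N_1,N_2,N_3$ equals one.*

*Proof.* We use three standard facts, with $\|\cdot\|$ denoting the operator norm for matrices.

(i) Grothendieck's inequality: for vectors in the unit ball of a real Hilbert space,
$$\Big|\sum c_{ij}\langle\mathbf x_i,\mathbf y_j\rangle\Big|\le2\max_{x_i,y_j=\pm1}\sum c_{ij}x_iy_j.$$

(ii) Decoupling (Foucart and Rauhut, 2013, Theorem 8.11): for fixed matrices $\Xi_{ef}$ and an independent copy $\eta'$ of $\eta$,
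$$E\Big\|\sum_{e\ne f}\eta_e\eta_f\Xi_{ef}\Big\|\le4E\Big\|\sum_{e\ne f}\eta_e\eta_f'\Xi_{ef}\Big\|.$$

(iii) The matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1): for fixed $n_1\times n_2$ matrices $\Xi_e$,
$$E\Big\|\sum_e\eta_e\Xi_e\Big\|\le\{2\log(n_1+n_2)\}^{1/2}\,v,$$
where $v$ is the larger of the norms of the horizontal and vertical concatenations of the $\Xi_e$.

*The matrix case.* Consider at most $n$ pairs from index sets of sizes $n_1$ and $n_2$. Apply (i), followed by the sub-Gaussian maximal inequality over the $2^{n_1+n_2}$ sign choices. This gives

$$
E\sup_{\|\mathbf x_i\|,\|\mathbf y_j\|\le1}\Big|\sum_e\eta_e\langle\mathbf x_{i_e},\mathbf y_{j_e}\rangle\Big|\le3\{n(n_1+n_2)\}^{1/2}. \tag{A.2}
$$

Together with (2.2), this proves the last assertion. For the first assertion we may assume $n\ge N$, because $|F_{ijk}|\le1$. Put $D=n/N$.

*Frequent pairs.* At most $N$ pairs $(i,k)$ occur more than $D$ times. For the observations with such a pair, write $F_{ijk}=\langle\mathbf v_{ik},\mathbf y_j\rangle$. By (A.2), they contribute at most $3(2nN)^{1/2}$. Among the other observations, treat those whose pair $(j,k)$ occurs more than $D$ times in the same way, using $\langle\mathbf w_{jk},\mathbf x_i\rangle$.

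Among the observations that remain, each pair $(i,k)$ and each pair $(j,k)$ occurs at most $D$ times. Let $\Sigma$ be the supremum in the lemma restricted to these observations.

*Reduction to a random matrix.* Partition the remaining observations into batches that have a common index $k$ and size at most $\lceil n/N_3\rceil$. At most $2N_3$ batches are needed. Write $e\sim f$ if $e\ne f$ and the two lie in the same batch. There are at most $n^2/N_3$ such ordered pairs. Define

$$
\omega(i,j)=D^2+\#\{(e,f):e\sim f,\ (i_e,j_f)=(i,j)\}.
$$

Since $\sim$ is symmetric, the count is unchanged if $(i_e,j_f)$ is replaced by $(i_f,j_e)$. Since $N^2\ge N_1N_2N_3$,

$$
\sum_{i,j}\omega(i,j)\le N_1N_2D^2+n^2/N_3\le2n^2/N_3.
$$

For $e\sim f$, let $\Xi_{ef}$ be the square matrix of order $N_1N_2$ with a single nonzero entry. That entry lies in row $(i_e,j_f)$ and column $(i_f,j_e)$, and equals $\{\omega(i_e,j_f)\omega(i_f,j_e)\}^{-1/2}$. Put $\Xi_{ef}=0$ for other pairs, and $\Xi=\sum_{e,f}\eta_e\eta_f\Xi_{ef}$.

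Write $F_{ijk}=\langle\mathbf u_{ij},\mathbf z_k\rangle$ and apply the Cauchy–Schwarz inequality over the batches. Using the second line of (2.2),

$$
\begin{aligned}
\Big|\sum_e\eta_eF_{i_ej_ek_e}\Big|^2
&\le2N_3\sum_{\text{batches}}\Big\|\sum_{e\in\text{batch}}\eta_e\mathbf u_{i_ej_e}\Big\|^2\\
&\le2N_3\Big\{n+\sum_{e\sim f}\eta_e\eta_f\langle\mathbf u_{i_ej_f},\mathbf u_{i_fj_e}\rangle\Big\}\\
&\le2N_3\Big\{n+\|\Xi\|\sum_{i,j}\omega(i,j)\Big\}.
\end{aligned}
$$

The last step evaluates the quadratic form of $\Xi$ at the vectors $\omega(i,j)^{1/2}\mathbf u_{ij}$. Therefore

$$
\Sigma^2\le2nN+4n^2\|\Xi\|. \tag{A.3}
$$

*The norm of the random matrix.* Apply (ii), and then apply (iii) in $\eta$, bounding the maximum of the two norms by their sum. Apply (iii) in $\eta'$ to each of the two concatenations. The dimensions in every application sum to at most $2n^3$, because $N_1N_2\le N^2\le n^2$.

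Four deterministic matrices result. They are formed from the $\Xi_{ef}$ by attaching each of $e,f$ to either the row index or the column index. We show that each has norm at most $1/D$.

- If both are attached to the column index, every column has at most one nonzero entry, so the rows are orthogonal. Row $(i,j)$ has squared norm at most $\{\omega(i,j)-D^2\}/\{\omega(i,j)D^2\}\le D^{-2}$.
- If both are attached to the row index, the same argument applies to the columns.
- If $e$ is attached to the row and $f$ to the column, the nonzero entries are at $((e,i_e,j_f),(f,i_f,j_e))$. A row determines $(j_f,k_f)$, and a column determines $(j_e,k_e)$. Each row and column thus has at most $D$ nonzero entries, all at most $D^{-2}$. The row and column sums are at most $1/D$, and so is the norm.
- If $f$ is attached to the row and $e$ to the column, a row determines $(i_e,k_e)$ and a column determines $(i_f,k_f)$. The same bound follows.

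Hence $E\|\Xi\|\le16\log(2n^3)/D$. By (A.3), $E\Sigma^2\le2nN+64nN\log(2n^3)$, which proves the lemma. $\square$

To prove the theorem, fix a block $I=\{s,\dots,s'-1\}$ and condition on the folds used for later blocks. The weight in (2.3) is then a fixed function with $0\le W\le c_0^{-T}$. The expectation of (2.3) is the value $V_s$ of the regime that uses $\mu$ in $I$ and $\tilde d$ afterward. Let $\zeta_I$ be the supremum over $\mathcal M_I$ of the absolute difference between (2.3) and its expectation.

Symmetrize, and divide the subjects according to the at most $2^T$ values of $A_I$. The contraction principle removes the weights at the cost of a factor $c_0^{-T}$. Lemma A.1 applies to each part, with the index sets restricted to values of positive probability. Thus $E\zeta_I\le K(L_IN_I/n)^{1/2}$. By the bounded differences inequality, with probability at least $1-e^{-\tau}$,

$$
\zeta_I\le K\{(L_IN_I+\tau)/n\}^{1/2}. \tag{A.4}
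$$

Put $\mathcal E_s=V_s^*-V_s(\tilde d)$ and $\mathcal E_{T+1}=0$. Let $d\in\mathcal D(m)$ attain $\alpha_s(m)$, and write $(d_I,d')$ for the regime that uses $d$ in $I$ and $d'$ afterward. Since the array of $d_I$ belongs to $\mathcal M_I$,

$$
V_s(\tilde d)\ge V_s(d_I,\tilde d)-2\zeta_I-1/n.
$$

By (A.1) and the almost sure optimality of $d^*$,

$$
V_s(d_I,\tilde d)\ge V_s(d_I,d^*)-c_0^{-|I|}\mathcal E_{s'}\ge V_s(d)-c_0^{-|I|}\mathcal E_{s'}.
$$

Consequently $\mathcal E_s\le\alpha_s(m)+2\zeta_I+1/n+c_0^{-|I|}\mathcal E_{s'}$. Iterate this inequality and take a union bound in (A.4). $\square$

### Proof of Theorem 3.3

*Choice of configuration.* Put $\epsilon=(L/n)^{1/(2+\kappa)}$ and $m=m(\epsilon)$. Then $m_t\le n$, and stage $t$ has at most $2^{p_t}\epsilon^{-1/q_t}$ cubes. Use the set $\mathcal S$ in the assumption.

In each block, place a stage with the most cubes alone in group 3. Add the other stages one at a time to whichever of groups 1 and 2 has the smaller product of cube counts. Denote the three products by $P_1,P_2,P_3$. By induction, $\max(P_1,P_2)\le P_3\min(P_1,P_2)$, so $\max(P_1,P_2)^2\le P_1P_2P_3$. Therefore

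$$
N_I\le\max\{P_3,(P_1P_2P_3)^{1/2}\}\le K\epsilon^{-\kappa}.
$$

A block of at most two stages leaves a group empty, so $L_I\le L$. Theorem 3.2 now gives

$$
V^*-V(\tilde d)\le K\{\epsilon+(\tau/n)^{1/2}\} \tag{A.5}
$$

with probability at least $1-Te^{-\tau}$.

When $Z_t=H_t$, first group the stages of $I^\circ$ in this way. For $t\in I\setminus I^\circ$, let $t'$ be the last minimizer of $p_{t'}q_{t'}$ among the stages of $I$ from $t$ onward. Then $t'>t$, $t'\in I^\circ$ and $m_{t'}\ge m_t$. Since $Z_t$ is a subvector of $Z_{t'}$, each value of $G_{t'}$ is compatible with at most $2^{p_t}$ values of $G_t$. Place $t$ in the group of $t'$. The support sizes grow only by constant factors and empty groups stay empty. Thus (A.5) holds with the modified $\kappa$ and $L$.

*Rounding and selection.* The value is linear in each stage's rule. Its average over $b$ in Step 2 is therefore the value of the regime with probabilities $\lfloor n\tilde d_t(1\mid h)\rfloor/n$. This differs from $V(\tilde d)$ by at most $K/n$, so some candidate has value at least $V(\tilde d)-K/n$.

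There are at most $6^Tn^{2T}$ candidates, all independent of the last fold. By Hoeffding's inequality, Step 3 loses at most $K\{(\log n+\tau)/n\}^{1/2}$ with probability at least $1-2e^{-\tau}$. Since $(\log n/n)^{1/2}\le K\epsilon$, (3.4) follows.

*Running time.* There are polynomially many configurations. Each problem (2.3) is a bounded semidefinite program of polynomial size, and it has an explicit strictly feasible rational point, constructed as follows.

Take $\mu\equiv2^{-|I|}$. In (2.2), let $\mathbf x_i,\mathbf y_j,\mathbf z_k$ be independent Bernoulli variables, viewed in $L_2$, with means $3/4$, $3/4$ and $(16/9)2^{-|I|}$. Let the other vectors be their pairwise products. These vectors are linearly independent and have norms below one.

The ellipsoid method, run in the affine space of the equality constraints, therefore finds a feasible $1/n$-optimal point in polynomial time (Grötschel et al., 1988). Steps 2 and 3 also take polynomial time. $\square$

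### Proof of Proposition 3.4

For the upper bound, maximize the empirical value over $\mathcal D(m(\epsilon))$. This class has log-cardinality at most $K\epsilon^{-\kappa_0}$. By Hoeffding's inequality, the expected regret is at most $C\epsilon+K(\epsilon^{-\kappa_0}/n)^{1/2}$. Take $\epsilon=n^{-1/(2+\kappa_0)}$.

Both lower bounds use the following family. Fix $\epsilon\in(0,1]$ and a nonempty subset $J$ of one block. For $t\in J$, let

$$
\mathcal X_t=\{0,1/m_t,\dots,(m_t-1)/m_t\}^{r_t},\qquad m_t=m_t(\epsilon),
$$

so that $|\mathcal X_t|\ge\epsilon^{-\theta_t}$. Choose any functions $\sigma_t:\mathcal X_t\to\{-1,1\}$. Draw $(X_t)_{t\in J}$ from any law on $\prod_{t\in J}\mathcal X_t$, independently of the treatments, and set the other covariates to zero. Let $R_t=0$ for $t<T$, and let $R_T$ be Bernoulli with mean

$$
\frac12+\frac\epsilon4\prod_{t\in J}A_t\sigma_t(X_t). \tag{A.6}
$$

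This law belongs to $\mathcal P$. Indeed, from an entry stage after $J$, no treatment matters. Every other entry stage $s$ is at most $\min J$, and from there the rules $\sigma_t$ are optimal. If $\epsilon'\le\epsilon$, the grid $m(\epsilon')$ separates the points of $\mathcal X_t$, so $\alpha_s(m(\epsilon'))=0$. If $\epsilon'>\epsilon$, then $\alpha_s(m(\epsilon'))\le\epsilon/2\le C\epsilon'$.

Under (A.6), every regime $d$ has

$$
V^*-V(d)=\frac\epsilon2\,P_d\Big\{\prod_{t\in J}A_t\ne\prod_{t\in J}\sigma_t(X_t)\Big\}, \tag{A.7}
$$

where $P_d$ is the law obtained by following $d$.

Now take $J=\{t\}$ with $\theta_t=\kappa_0^-$. Let $X_t$ be uniform on $\mathcal X_t$, and put $\epsilon=(3n)^{-1/(2+\theta_t)}$. Changing $\sigma_t$ at one point gives two sample laws with Kullback–Leibler divergence at most

$$
\frac n{|\mathcal X_t|}\cdot\frac{(\epsilon/2)^2}{3/16}\le\frac49.
$$

Their total variation distance is at most $1/2$ by Pinsker's inequality. Under a uniform prior on $\sigma_t$, every estimator therefore errs at each point with probability at least $1/4$. By (A.7), its average regret is at least $\epsilon/8$. $\square$

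### Proof of Theorem 3.5

If $\kappa^-=\kappa_0^-$, the result follows from Proposition 3.4. Otherwise choose a block $J$ with $\sum_{t\in J}\theta_t=2\kappa^-$, and suppose that $\check d$ attains the rate $n^{-a}$. We construct a test for noisy XOR.

*Parameters.* Fix $a'$ with $1/(2+\kappa^-)<a'<a$. For a large integer $u$, put

$$
w_t=\lfloor u\theta_t\rfloor,\qquad w=\sum_{t\in J}w_t,\qquad\beta=(w-1)/2.
$$

Since $\beta/u\to\kappa^-$, we can fix $u$ such that $w\ge3$, every $w_t\ge1$, and $1/a'<2+\beta/u$. Let $\vartheta$ be given by the conjecture. For an instance of dimension $\ell$, set $M=\lfloor\ell^\beta\rfloor$, $\epsilon=\ell^{-u}$ and $n=\lceil\epsilon^{-1/a'}\rceil$, where $a'$ may be taken rational. Then $n$ is polynomial in $\ell$, and for some $c>0$,

$$
n^{-a}=o(\epsilon),\qquad n\epsilon^2/M=O(\ell^{-c}). \tag{A.8}
$$

*The population.* Cut each tuple into consecutive pieces of lengths $w_t$, $t\in J$. Since $\ell^{w_t}\le|\mathcal X_t|$, we can encode piece $t$ injectively as a point of $\mathcal X_t$. Tuple $e$ thus defines a covariate sequence $X^{(e)}$.

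Under the alternative, let $\sigma_t$ be the product of the coordinates of $x$ over piece $t$, extended arbitrarily to unused points. Then $\prod_{t\in J}\sigma_t(X_t^{(e)})=\chi_e$. Given $x$ and the tuples, let $P^x\in\mathcal P$ be the law (A.6) with covariates $X^{(e)}$ for a uniform $e\in\{1,\dots,M\}$.

*Simulating a trial.* First multiply each $y_e$ by an independent sign of mean $\vartheta/2$, and call the result $y_e'$. Under the alternative, the $y_e'$ are conditionally independent with means $\lambda\chi_e$, where $\lambda=\vartheta^2/2$.

Assign each of $n$ subjects an independent uniform index $e$, the covariates $X^{(e)}$, and independent balanced treatments. Let $n_e$ be the number of subjects assigned to $e$. We will give these subjects signs $\xi=(\xi_1,\dots,\xi_{n_e})$, and give the $i$th of them the reward

$$
R_T=\tfrac12\Big(1+\xi_i\prod_{t\in J}A_t\Big).
$$

The sample has exactly the law $(P^x)^n$ if these signs are independent with means $\epsilon\chi_e/2$.

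Let $P_\pm$ be the law of $n_e$ independent signs with mean $\pm\epsilon/2$. Put $\bar P=(P_++P_-)/2$ and

$$
\psi(\xi)=\frac{P_+(\xi)-P_-(\xi)}{P_+(\xi)+P_-(\xi)}=\tanh\Big\{\operatorname{artanh}(\epsilon/2)\sum_i\xi_i\Big\},\qquad\tilde\psi=\psi\,\mathbf 1(|\psi|\le\lambda).
$$

Independently for each $e$, draw $\xi$ from $\bar P$. Keep it with probability $\{1+y_e'\tilde\psi(\xi)/\lambda\}/2$, and otherwise replace it by $-\xi$. These operations take polynomial time, up to a negligible error in sampling the probabilities.

Since $\bar P$ is symmetric and $\tilde\psi$ is odd, the output has law $\bar P(1+y_e'\tilde\psi/\lambda)$ given $y_e'$. Under the alternative, averaging over $y_e'$ gives $\bar P(1+\chi_e\tilde\psi)$. The desired law is $\bar P(1+\chi_e\psi)$.

We have $|\psi(\xi)|\le\epsilon|\sum_i\xi_i|$. If $0<n_e\epsilon^2\le\lambda$, Hoeffding's inequality therefore bounds the total variation distance between these two laws by

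$$
P_+\Big(\Big|\sum_i\xi_i\Big|>\frac\lambda\epsilon\Big)\le2\exp\Big(-\frac{\lambda^2}{8n_e\epsilon^2}\Big). \tag{A.9}
$$

A Chernoff bound gives $\max_en_e\le6n/M+2\log_2M$ with probability at least $1-1/M$. On this event, (A.8) shows that $\epsilon^2\max_en_e$ is at most a negative power of $\ell$ for large $\ell$. The sum of (A.9) over $e$ then tends to zero. Thus the simulated sample is within $o(1)$ of $(P^x)^n$ in total variation, uniformly in $x$ and the tuples.

*The test.* Fit $\check d$ to the simulated trial. Run the fitted regime along each $X^{(e)}$, and let $\hat\chi_e$ be the product of its treatments over $J$. Reject the null hypothesis if

$$
\frac1M\sum_e\hat\chi_ey_e>\frac{3\vartheta}4.
$$

Under the alternative, (A.7), (A.8) and the total variation bound show that the expected fraction of indices with $\hat\chi_e\ne\chi_e$ tends to zero. Also $M^{-1}\sum_e\chi_ey_e\to\vartheta$ in probability. The test therefore rejects with probability tending to one.

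Under the null hypothesis, condition on the tuples, on $y'$, and on the randomness used after $y'$ was formed. This fixes the predictions, and the $y_e$ remain independent with means $\vartheta y_e'/2$. The statistic has conditional mean at most $\vartheta/2$ and conditional variance at most $1/M$. The test therefore rejects with probability tending to zero. This contradicts the conjecture. $\square$

## References

Abascal, J., Guruswami, V. and Kothari, P. K. (2021). Strongly refuting all semi-random Boolean CSPs. *Proc. SODA*.

Alekhnovich, M. (2003). More on average case vs approximation complexity. *Proc. FOCS*.

Bangachev, K., Bresler, G., Tiegel, S. and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *Proc. COLT*.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Proc. COLT*.

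Daniely, A., Linial, N. and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *Proc. NIPS*.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *Proc. STOC*.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hsieh, J.-T., Kothari, P. K. and Mohanty, S. (2023). A simple and sharper proof of the hypergraph Moore bound. *Proc. SODA*.

Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *Proc. STOC*.

Laha, N., Sonabend-W, A., Mukherjee, R. and Cai, T. (2024). Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Ann. Statist.* 52. arXiv:2111.02826.

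Laha, N., Chapagain, N., Cicherski, V. and Sonabend-W, A. (2025). On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. B* 65, 331–355.

Sakaguchi, S. (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.

Sakaguchi, S. (2024). Policy learning for optimal dynamic treatment regimes with observational data. arXiv:2404.00221.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *Proc. COLT*.

Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* 35, 575–607.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games Econom. Behav.* 14, 220–246.

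Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *J. Amer. Statist. Assoc.* 107, 1106–1118.

Zhao, Y.-Q., Zeng, D., Laber, E. B. and Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *J. Amer. Statist. Assoc.* 110, 583–598.
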